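\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator\esc{esc}
\DeclareMathOperator\fl{fl}
\DeclarePairedDelimiter\floor\lfloor\rfloor
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Counting Proof of the Accuracy Guarantee\\for Fixed-Point Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brower, Caday, and Gunnels showed that fixed-point emulation of a double-precision dot product keeps the classical floating-point error bound when it uses 53 bits, plus an exponent span capacity, plus a small constant. We give a simpler proof in the same model: rounding is to nearest, the integer product is exact, and the final rounding neither overflows nor underflows. One inclusion--exclusion estimate bounds the error by a count of the products below a threshold, and the guarantee for each of their exponent rules and norm forms follows from that count. There is no case analysis over indices and no first-order approximation. The argument also lowers the constant for the norm forms from $+3$ to $+2$, with the same floor of 54 bits. Two examples, checked by hand, show that $+1$ is optimal for the exponent rules at lengths $3\le k\le 2^{53}/3$, and that $+2$ is optimal for the norm forms at $k=2$ when ties go to even and the final rounding is included.
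\end{abstract}

\section{Introduction}\label{sec:intro}

The Ozaki schemes~\cite{ozaki2012,ootomo2024,ozaki2026} move double-precision (FP64) matrix multiplication onto fast low-precision hardware. They round each row of one factor and each column of the other to a fixed-point grid, multiply the resulting integers, and convert back. When the integer product is exact, as in Ozaki-II, accuracy depends only on the number of fixed-point bits, called the \emph{width}.

Schwarz et al.~\cite{schwarz2026} proposed choosing the width from the \emph{exponent span capacity} (ESC) of the inputs, and Fasi, Mary, and Mikaitis~\cite{fasi2026} justified such choices by a worst-case analysis. Brower, Caday, and Gunnels~\cite{brower2026} then proved that the classical error bound holds, before and after the final rounding to FP64, with $53+E+1$ bits when $E$ is computed from the exponents of the entries (the \emph{exponent rules}), and with $\max(53+E+3,54)$ bits when $E$ is computed from a norm of the vector of products (the \emph{norm forms}). They also showed that the constant $+1$ is tight. Their proof sorts the indices by how many of the two entries convert inexactly, and treats the final rounding separately for the two families of rules. A second case analysis, valid to first order, handles the real-valued capacity.

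In this paper, we derive all of these bounds from one estimate, under the same assumptions (Section~\ref{s:definitions}). A width determines a threshold $T$, and conversion moves only entries that are small relative to it. If $I$ and $J$ index the small entries of the two vectors, the error is proportional to at most $\abs I+\abs J-\abs{I\cap J}=\abs{I\cup J}$, and hence to at most the number of products below $T$. A width rule is then just an upper bound on $T$. The proof is self-contained, and it shows that $+2$ suffices for the norm forms.

\section{Dot Product Accuracy}\label{sec:accuracy}

This section fixes the model and states the estimate. All proofs are deferred to Section~\ref{s:proofs}.

\subsection{Definitions}\label{s:definitions}

\paragraph{Floating-Point Numbers}
Let $M\ge2$, $u=2^{-M}$, and $F=\{m2^q: m,q\in\ZZ,\ \abs m<2^M\}$. For $M=53$ this set contains every finite FP64 number, including zero and the subnormals. Rounding to a nearest element of $F$ is written $\fl$, and satisfies $\abs{\fl(s)-s}\le u\abs s$. Leaving the exponent unbounded amounts to assuming, as in~\cite{brower2026}, that the final rounding does not overflow or underflow. We write $e(a)=\floor{\log_2\abs a}$, with $e(0)=-\infty$.

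\paragraph{Fixed-Point Numbers}
For a nonzero vector $x\in F^k$, put $e_x=\max_i e(x_i)$. Conversion at width $\hat M$ replaces each $x_i$ by a nearest integer multiple $\hat x_i$ of $2^{e_x+1-\hat M}$. Ties may be broken arbitrarily, here and in $\fl$, unless we say otherwise.

\medskip
\noindent Our notation follows~\cite{brower2026}, with two additions, $T$ and $n$:
\begin{itemize}
\item $x,y\in F^k$: the inputs, with conversions $\hat x,\hat y$ at a common width $\hat M$.
\item $w=(x_iy_i)$: the vector of products.
\item $z=x\cdot y$ and $\hat z=\hat x\cdot\hat y$: exact dot products. The method returns $\fl(\hat z)$.
\item $T=2^{e_x+e_y+1+M-\hat M}$: the \emph{threshold}.
\item $n=\#\{i:\abs{w_i}<T\}$: the number of products below the threshold.
\end{itemize}
Conversion preserves zeros, so $w=0$ gives $\hat z=z=0$. We assume $w\ne0$ from now on.

\subsection{Fixed-Point Error Bounds}

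Each product below the threshold costs at most $uT$, and the other products cost nothing.

\begin{proposition}\label{p:count}
If $\hat M\ge M$, then
\begin{equation}\label{e:count}
\abs{\hat z-z}\le nuT.
\end{equation}
If $\hat M\ge M+1$, then also
\begin{align}
\abs{\hat z-z}&\le(1-u)\,nuT,\label{e:slack}\\
\abs{\hat z-z}&\le n\,2^{-\hat M}\norm x_\infty\norm y_\infty,\label{e:norms}\\
\abs{\fl(\hat z)-z}&\le u\abs z+(1-u^2)\,nuT.\label{e:rounded}
\end{align}
\end{proposition}

\section{Achieving Floating-Point-Like Accuracy}\label{sec:rules}

The target is the classical bound for a floating-point dot product~\cite{higham2002}, in the form due to Jeannerod and Rump~\cite{jeannerod2013}. As in~\cite{brower2026}, a result $r$ meets \textbf{Criterion~1} if
\[
\abs{r-z}\le ku\norm w_1 .
\]
The \emph{ratio} of $r$ is the left side divided by the right side.

\subsection{The Width Rules}

A rule computes an integer \emph{exponent term} $E$ and asks for $M+E+C$ bits, where $C$ is a constant, possibly subject to a minimum width (the \emph{floor}).

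\paragraph{Exponent Rules}
The exponent-sum ESC is
\[
E_\infty=e_x+e_y-\max_i\bigl(e(x_i)+e(y_i)\bigr)\ge0 .
\]
The coarsened ESC divides the indices into blocks. In place of the maximum above, it takes the largest value, over the blocks, of the greatest exponent of one vector plus the least exponent of the other. That value is at most $e(x_i)+e(y_i)$ for the index $i$ attaining the greatest exponent, so coarsening can only increase $E$. We call any integer $E\ge E_\infty$ an \emph{exponent rule}. It satisfies
\begin{equation}\label{e:exp-rule}
2^{e_x+e_y-E}\le\norm w_\infty .
\end{equation}

\paragraph{Norm Forms}
For $p=1,2$, the \emph{norm forms} are $E_p=e_x+e_y-\floor{\log_2\norm w_p}$, called CEST and CEST$'$ in~\cite{brower2026}. Since $\norm w_\infty\le\norm w_2\le\norm w_1$, both norm forms and all exponent rules satisfy
\begin{equation}\label{e:any-rule}
2^{e_x+e_y-E}\le\norm w_1 .
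\end{equation}
The real-valued counterpart of $E_1$ is $\esc_1(x,y)=\log_2\bigl(\norm x_\infty\norm y_\infty/\norm w_1\bigr)$.

\subsection{The Accuracy Guarantee}

\begin{theorem}\label{t:main}
In the model of Section~\ref{s:definitions}, let $x,y\in F^k$ with $w\ne0$, and let $E$ be any integer satisfying~\eqref{e:any-rule}.
\begin{enumerate}
\item[(a)] If $\hat M\ge\max(M+E+1,\,M)$, then $\hat z$ meets Criterion~1.
\item[(b)] If $E$ is an exponent rule and $\hat M\ge M+E+1$, then $\abs{\hat z-z}\le(1-u)(k-1)\,u\norm w_\infty$, and both $\hat z$ and $\fl(\hat z)$ meet Criterion~1.
\item[(c)] If $C\ge2$ and $\hat M\ge\max(M+E+C,\,M+1)$, then both $\hat z$ and $\fl(\hat z)$ meet Criterion~1. Their ratios are below $2^{1-C}$ and $2^{1-C}+1/k$, respectively.
\item[(d)] If $\hat M\ge M+\max(1,\esc_1(x,y))$, then $\hat z$ meets Criterion~1.
\end{enumerate}
\end{theorem}

For $M=53$, parts (a), (b), and (c) with $C=3$ are the guarantees in the section ``The Criterion~1 constants'' of~\cite{brower2026}. Part (d) is the worst-case matching condition of that paper, obtained there to first order. Table~\ref{t:summary} lists the resulting widths.

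Every hypothesis is a lower bound on $\hat M$. For a matrix product $AB$, it is therefore enough to take the largest width requested by any of its dot products. The returned matrix then has componentwise error at most $ku\abs A\abs B$ under (b) or (c).

\begin{table}[ht]
\centering\small
\caption{Widths that ensure Criterion~1 on every input, for $M=53$.}\label{t:summary}
\medskip
\begin{tabular}{@{}llll@{}}\toprule
Rule & Result & Width in~\cite{brower2026} & Width in Theorem~\ref{t:main}\\\midrule
Exponent rules & $\hat z$ and $\fl(\hat z)$ & $54+E$ & $54+E$\\
Norm forms & $\hat z$ & $\max(54+E,\,53)$ & $\max(54+E,\,53)$\\
Norm forms & $\hat z$ and $\fl(\hat z)$ & $\max(56+E,\,54)$ & $\max(55+E,\,54)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Adversarial Inputs}\label{sec:adversaries}

Neither constant in (b) and (c) can be lowered. The two inputs below are simplified versions of the adversaries in~\cite{brower2026}. In the first, every product except one is rounded away.

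\begin{proposition}\label{p:tight-exp}
Let $M\ge5$ and $\hat M\in\{M,M+1\}$, and take the length-$k$ vectors
\[
x=(1,a,\dots,a),\qquad y=(1,b,\dots,b),\qquad a=(1-u)2^{-\hat M},\quad b=2(1-u).
\]
The exponent-sum ESC and all its coarsenings are $0$, and $\hat z$ and $\fl(\hat z)$ both have ratio
\[
2^{M+1-\hat M}\cdot\frac{k-1}{k}\cdot\frac{(1-u)^2}{z},\qquad\text{where } z=1+(k-1)ab .
\]
At $\hat M=M$, one bit below the width in Theorem~\ref{t:main}(b), this exceeds $1$ for $3\le k\le2^M/3$.
\end{proposition}

At $\hat M=M+1$ the ratio is close to $(k-1)/k$ when $ku$ is small. The tightness for $k\ge3$ in~\cite{brower2026} is stated with no upper limit on $k$, but some limit of order $2^M$ is needed. Indeed, zero is a grid point, so no entry moves by more than its own magnitude. Hence $\hat z$ and $\fl(\hat z)$ are within $4\norm w_1$ of $z$, and Criterion~1 holds at every width once $k\ge4\cdot2^M$.

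In the second input, two conversions and the final rounding all err in the same direction.

\begin{proposition}\label{p:tight-norm}
Let $M\ge7$, let conversion break ties to even, and take
\[
x=\Bigl(1-u,\ \frac{1-3u}{4}\Bigr),\qquad y=\Bigl(\frac{1+4u}{16},\ 1-u\Bigr).
\]
Then $E_1=E_2=0$, and at $\hat M=M+1$ the ratio of $\fl(\hat z)$ exceeds $11/10$. Thus $C=1$ fails for both norm forms after the final rounding.
\end{proposition}

\section{Proofs}\label{s:proofs}

\subsection{Fixed-Point Error Bounds}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Scaling $x$ or $y$ by a power of two leaves $n$ unchanged and scales both sides of each bound equally, so assume $e_x=e_y=-1$. Then $\norm x_\infty$ and $\norm y_\infty$ lie in $[\frac12,1-u]$, the threshold is $T=2^{M-1-\hat M}$, and both grids have step $2^{-\hat M}=2uT$.

An entry $m2^q\in F$ of magnitude at least $T$ has $2^q>uT$, hence $2^q\ge2uT$, so it is on the grid and does not move. A smaller entry moves by at most $uT$ and stays in $[-T,T]$, because $\pm T$ are grid points. Put
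\[
I=\{i:\abs{x_i}<T\},\qquad J=\{i:\abs{y_i}<T\},\qquad \lambda=\max(\norm x_\infty,\norm y_\infty,2T).
\]
All $\abs{x_i}$ and $\abs{\hat y_i}$ are at most $\lambda$, while $\abs{x_i}\le\lambda/2$ on $I$ and $\abs{\hat y_i}\le\lambda/2$ on $J$. From $\hat z-z=(\hat x-x)\cdot\hat y+x\cdot(\hat y-y)$ we obtain
\begin{equation}\label{e:key}
\frac{\abs{\hat z-z}}{uT}
\le\sum_{i\in I}\abs{\hat y_i}+\sum_{i\in J}\abs{x_i}
\le\lambda\Bigl(\abs I-\tfrac12\abs{I\cap J}\Bigr)+\lambda\Bigl(\abs J-\tfrac12\abs{I\cap J}\Bigr)
=\lambda\abs{I\cup J}\le\lambda n .
\end{equation}
The last step holds because all entries have magnitude below $1$, so that $\abs{w_i}<T$ on $I\cup J$.

It remains to read off $\lambda$. For $\hat M\ge M$ we have $\lambda\le1$, which is~\eqref{e:count}. For $\hat M\ge M+1$ we have $\lambda=\max(\norm x_\infty,\norm y_\infty)$. This is at most $1-u$ and at most $2\norm x_\infty\norm y_\infty$, which gives~\eqref{e:slack} and~\eqref{e:norms}. Finally, \eqref{e:slack} gives~\eqref{e:rounded}, since
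\[
\abs{\fl(\hat z)-z}\le u\abs{\hat z}+\abs{\hat z-z}\le u\abs z+(1+u)\abs{\hat z-z}.\qedhere
\]
\end{proof}

\subsection{The Accuracy Guarantee}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $S=\norm w_1\ge\abs z$. A width $\hat M\ge M+E+C$ means that $T\le2^{1-C}\,2^{e_x+e_y-E}$. By~\eqref{e:rounded}, at any width $\hat M\ge M+1$ the result $\fl(\hat z)$ meets Criterion~1 as soon as
\begin{equation}\label{e:budget}
nT\le(k-1)S .
\end{equation}

(a) Here $T\le S$ by~\eqref{e:any-rule}, and $n\le k$. Apply~\eqref{e:count}.

(b) Here $\hat M\ge M+1$, and $T\le\norm w_\infty$ by~\eqref{e:exp-rule}, so $n\le k-1$. This gives~\eqref{e:budget}, and~\eqref{e:slack} gives the bound on $\hat z$.

(c) Here $T\le2^{1-C}S$, so~\eqref{e:slack} and~\eqref{e:rounded} give the two ratios. Since $2T\le S$, each product below $T$ has $S-\abs{w_i}>T$. Hence $nT\le\sum_{i=1}^k(S-\abs{w_i})=(k-1)S$, which is~\eqref{e:budget}.

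(d) Here $2^{-\hat M}\norm x_\infty\norm y_\infty\le uS$. Apply~\eqref{e:norms}.
\end{proof}

\subsection{Adversarial Inputs}

\begin{proof}[Proof of Proposition~\ref{p:tight-exp}]
The entry $x_1$ and all entries of $y$ have exponent $0$, the maximum, so the ESC is $0$ for every choice of blocks. The number $a$ is less than half of the grid step $2^{1-\hat M}$, so it converts to $0$. Thus $\hat z=\fl(\hat z)=1$ and the ratio is $(z-1)/(kuz)$, as stated. At $\hat M=M$, the ratio exceeds $1$ exactly when $(z-1)(1-ku)>ku$, that is, when
\[
2\,(1-1/k)(1-ku)(1-u)^2>1 .
\]
The left side is concave in $k$ and takes the same value at $k=3$ and $k=1/(3u)$. That value is $\frac43(1-3u)(1-u)^2\ge\frac43(1-5u)>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tight-norm}]
We have $e_x=e_y=-1$ and $\norm w_1=z=(1-u)(\frac5{16}-\frac u2)<\frac12$. Also $16\norm w_2^2\ge(1-8u)+\frac1{16}\ge1$. Both norms therefore lie in $[\frac14,\frac12)$, and $E_1=E_2=0$.

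The grid step is $u/2$. In this unit $x_2=2^{M-1}-\frac32$ and $y_1=2^{M-3}+\frac12$, and both ties round down. The entries $1-u$ are on the grid, so
\[
\hat z=(1-u)\bigl(\tfrac5{16}-u\bigr)=\tfrac5{16}-\tfrac{21}{16}u+u^2 .
\]
The elements of $F$ in $[\frac14,\frac12)$ are the multiples of $u/2$ there, so $\fl(\hat z)=\frac5{16}-\frac32u$. The error is $z-\fl(\hat z)=\frac{11}{16}u+\frac12u^2$, whereas Criterion~1 allows $2uz<\frac{10}{16}u$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Brower, Caday, and Gunnels~\cite{brower2026}, to whom the theorem and the shape of both adversaries are due. We also take from them the two observations behind the constant $+1$: large entries convert exactly, and when both entries of a pair are inexact, each error multiplies a small partner. That the dominant product converts exactly was already the design principle of the ESC of Schwarz et al.~\cite{schwarz2026}, who also proved that coarsening is safe.

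What changes here is how those observations are used. In~\cite{brower2026} they enter two separate case analyses. One proves the tightened first-order bound of their Proposition~2.3, and the other proves the constant $+1$, which, as the authors note, the first does not supply. The single line~\eqref{e:key} replaces both and has no remainder term. Their separate treatments of the final rounding, for the exponent rules, for the norm forms, and for $k=1$, become the one condition~\eqref{e:budget}. The factor $1-u$ in~\eqref{e:slack} absorbs the second-order term $u\abs{\hat z-z}$, which their argument leaves implicit. Their adversaries are verified in exact rational arithmetic, while ours need only the calculations above. The constant $+2$ is a modest by-product: their $+3$ was chosen to match the cuBLAS library, and their estimates come close to giving $+2$ as well.

Fasi, Mary, and Mikaitis~\cite{fasi2026} gave the earlier rigorous width bounds. As reported in~\cite{brower2026,caday2026}, their constant for the ESC is $+3$. Other error analyses of these schemes appear in~\cite{abdelfattah2025,uchino2026}, and Demmel et al.~\cite{demmel2026} use the classical bound to grade implementations. Our threshold is modeled on gradual underflow: after scaling, conversion leaves numbers above $T$ alone and perturbs the others by at most $uT$. The idea of comparing such absolute errors with ordinary roundoff is classical; see Demmel~\cite{demmel1984} and, for matrix products, Mary and Mikaitis~\cite{mary2025}.

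\section{Conclusion}\label{sec:conclusion}

With rounding to nearest and an exact integer product, a fixed-point dot product of width at least $M$ errs by at most $uT$ for each product below the threshold $T$. Placing $T$ at or below $\norm w_1$ gives the classical bound before the final rounding. Placing it at or below $\norm w_\infty$ or $\norm w_1/2$, with at least $M+1$ bits, gives the bound afterwards as well, barring overflow and underflow. These conditions are the constants $+1$ for the exponent rules and $+2$ for the norm forms.

The theorem applies to any estimator whose output satisfies~\eqref{e:exp-rule} or~\eqref{e:any-rule}, as the part used requires. We have not analyzed the bfloat16 estimators of~\cite{brower2026}, nor revisited its average-case results or measurements.

\end{document}
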